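\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hy}{\hat{\mathbf{y}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Exact Finite-Time Worst Case of\\ Multi-Consensus Decentralized Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
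\maketitle

\begin{abstract}
We study multi-consensus decentralized gradient descent (mcDGD) with smooth convex local objectives whose average is strongly convex. We prove that its error is dominated at every iteration by an explicit two-dimensional linear recursion. On rings, tori and other symmetric networks with positive semidefinite weights, one quadratic problem follows this recursion. Under explicit conditions on the schedule, the recursion therefore gives the worst-case error exactly, for every horizon. On arbitrary networks it improves both terms of the bound of Ren, Michelusi and Larsson: the attainable decay exponent by a factor of the order of the condition number, and the error floor by its square root. We also find the exact contraction factor for every stepsize. Finally, we show when equal allocation of consensus rounds minimizes the true worst-case error, and we optimize the stepsizes, the rounds and the horizon jointly, with exact leading constants.
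\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, worst-case analysis, resource allocation
\end{IEEEkeywords}

\section{Introduction}

Decentralized gradient descent (DGD) lets networked agents minimize the average of their objectives by combining local gradient steps with neighbor averaging~\cite{nedic}. Its multi-consensus version, mcDGD, may average several times per gradient step. Both operations have a cost, so one has to decide how to divide a budget between them.

Such decisions are usually based on an upper bound on the error. A schedule that minimizes a bound need not minimize the error, and a loose bound can exclude good stepsizes. In this paper we compute the worst-case error itself and then optimize it.

The closest work is that of Ren, Michelusi and Larsson~\cite{ren}, whose model we adopt. Let the local objectives be convex and $L$-smooth, with a $\mu$-strongly convex average. Let $r_t$ be the mixing factor of iteration $t$, and let $\zeta$ be the root-mean-square (RMS) local gradient at the optimum. For stepsizes $\eta_t=\kappa(1-r_t)$ with $\kappa L(1+L/\mu)<1$, Proposition~1 of~\cite{ren} bounds the RMS error after $T$ iterations by
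\begin{equation}\label{eq:old}
C_0\prod_{t<T}\bigl(1-(1-r_t)\xi_1\bigr)
+\frac{\kappa\zeta\sqrt{1+L^2/\mu^2}}{1-\kappa L(1+L/\mu)},
\end{equation}
where $C_0$ depends on the initialization and $\xi_1\le\kappa\mu<\mu^2/L^2$. Their Proposition~2 shows that equal allocation minimizes~\eqref{eq:old}. Other stepsizes, and the choice of $\kappa$ and $T$, are left open. The derivation of~\eqref{eq:old} does not use local convexity, and without it a stepsize restriction of this order is necessary~\cite{choikim}.

Prescribed multi-consensus schedules are analyzed in~\cite{berahas,choi}, and budget bounds for ordinary DGD are given in~\cite{michelusi}. Reference~\cite{yuan} treats constant stepsizes of order $1/L$ with convex local objectives. For \emph{strongly} convex local objectives, \cite{larsson} gives tight contraction factors, \cite{versini} expands the limiting bias, and the rates in~\cite{koloskova} correspond to a floor of order $\kappa\zeta\sqrt{L/\mu}$. Thus neither stepsizes of order $1/L$ nor this order of the floor is new here. Worst cases for a fixed horizon can be computed numerically by semidefinite programming~\cite{colla}, and exact rates for gradient tracking are studied in~\cite{tian}. We know of no earlier formula for the finite-time worst case of DGD in the present setting, even with one consensus round per iteration.

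\textbf{Contributions:} 1) We prove a comparison principle for mcDGD (Lemma~\ref{lem:dyn}). It improves both terms of~\eqref{eq:old} on every network (Proposition~\ref{prop:upper}). 2) Our main result is the exact worst-case error at every horizon (Proposition~\ref{prop:exact}). We complement it with the exact contraction factor for all stepsizes (Proposition~\ref{prop:rate}). 3) We prove that equal allocation is minimax optimal under explicit conditions, including a sharp threshold at $\kappa L=1$ (Proposition~\ref{prop:equal}). 4) We solve the joint design problem for large budgets (Proposition~\ref{prop:budget}).

\section{Multi-consensus DGD}

\subsection{System Model}

Agent $n\in\{1,\dots,N\}$ holds $f_n:\R^M\to\R$, and the goal is to minimize $F=\frac1N\sum_n f_n$. With $\bx=(x_1,\dots,x_N)$ and $\nabla f(\bx)=(\nabla f_n(x_n))_n$, mcDGD iterates
\begin{equation}\label{eq:alg}
\bx_{t+1}=W^{k_t}\bx_t-\eta_t\nabla f(\bx_t),
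\end{equation}
where $W\in\R^{N\times N}$ acts on the agent index, $k_t\ge0$ is an integer and $\eta_t\ge0$. A schedule $(\eta_t,k_t)_{t<T}$ is fixed in advance and costs $Tc_{\rm comp}+c_{\rm comm}\sum_t k_t$, with positive unit costs.

\subsection{Notation and assumptions}

We write $|\cdot|$ for the Euclidean norm on $\R^M$ and $\|\cdot\|$ for that on $\R^2$. Stacked vectors carry the normalized inner product $\langle\bx,\bz\rangle=\frac1N\sum_n x_n^\top z_n$ and its norm. The mean of $\bx$ is $\bar x$, and $\bx^\perp=(x_n-\bar x)_n$. The next two assumptions hold throughout.

\begin{assumption}\label{ass:net}
$W=W^\top$, $W\one=\one$, and $\nu:=\|W-\one\one^\top/N\|_2<1$.
\end{assumption}

\begin{assumption}\label{ass:fun}
Every $f_n$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex with $0<\mu<L$. At the minimizer $x^\star$ of $F$, the vector $\bh=(\nabla f_n(x^\star))_n$ has $\|\bh\|\le\zeta$.
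\end{assumption}

We translate so that $x^\star=0$; then $\|\bx_t\|$ is the RMS error. We put $\bg(\bx)=\nabla f(\bx)-\bh$ and $r_t=\nu^{k_t}$, with $r_t=1$ if $k_t=0$. Note that $\bar h=0$. The following condition is used only for statements of exactness and optimality.

\begin{assumption}\label{ass:sym}
$W$ is positive semidefinite and $\nu>0$. The orthogonal projector onto the eigenspace of $\nu$ has constant diagonal, and its rank $P$ satisfies $\mu/L\le P/(P+1)$.
\end{assumption}

The diagonal is constant whenever $W$ is invariant under a transitive group of permutations, as for uniformly weighted rings, tori and hypercubes. The rank condition always holds if $L\ge2\mu$. For any $\mu<L$, the matrix $\nu I+(1-\nu)\one\one^\top/N$ qualifies when $N$ is large.

\section{Convergence Analysis of mcDGD}

We describe $\bx$ by its optimization and consensus errors,
\[
\by(\bx)=(|\bar x|,\|\bx^\perp\|)^\top,\qquad \|\by(\bx)\|=\|\bx\|.
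\]
Reference~\cite{ren} compares such vectors componentwise. We use a different order, adapted to the condition number.

Let $s=\sin\theta=\sqrt{\mu/L}$ and $c=\cos\theta$, with $0<\theta<\pi/2$. Put
\[
\bp_\varphi=(\cos\varphi,\sin\varphi)^\top,\quad \bw=(c,s)^\top,\quad \bu=(s,-c)^\top,
\]
and let $\be_1,\be_2$ be the standard basis. For $\by=(E,D)^\top$ we write $X=\bw^\top\by$ and $Y=\bu^\top\by$, so that $E=cX+sY$ and $D=sX-cY$. Let
\[
\cC=\{\by:D\ge0,\ Y\ge0\},\quad \cC_d=\{\by\in\cC:sX\ge d\}.
\]
The cone $\cC$ is generated by $\be_1$ and $\bw$. For $\by\ge0$, define
\[
Z(\by)=\max_{\theta\le\varphi\le\pi/2}\bp_\varphi^\top\by
=\begin{cases}X,&\by\in\cC,\\ \|\by\|,&\by\notin\cC.\end{cases}
\]
Equivalently, $Z(\by)^2=\|\by\|^2-Y_+^2$, where $Y_+=\max\{Y,0\}$. For $\by\ge0$ and $\hy=(\hat E,\hat D)^\top\in\R^2$, write
\[
\by\sqsubseteq\hy\quad\text{if}\quad E\le\hat E\ \text{ and }\ Z(\by)\le\bw^\top\hy .
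\]
This relation controls the norm:
\begin{equation}\label{eq:norm}
\by\sqsubseteq\hy\ \Longrightarrow\ \|\by\|\le\|\hy\|.
\end{equation}
Indeed, if $\by\in\cC$, then $\by$ is a nonnegative combination of $\be_1$ and $\bw$, so $\by^\top\by\le\by^\top\hy$. Otherwise $\|\by\|=Z(\by)\le\bw^\top\hy$.

The first lemma contains everything we need about the objectives. Its proof treats the averaged linearization as an inexact oracle for $F$, an idea from~\cite{devolder,jakovetic}.

\begin{lemma}[One gradient step]\label{lem:step}
For any $\bx$, the vector $\bz=\bx-\bg(\bx)/L$ satisfies
\begin{align}
\|\bz-\bx/2\|&\le\|\bx\|/2,\label{eq:coco}\\
|\bar z|^2/c^2&\le\|\bx\|^2-\|\bx-\bz\|^2,\label{eq:growth}\\
|\bar z|&\le c\,Z(\by(\bx)).\label{eq:key}
\end{align}
\end{lemma}

\begin{proof}
Scale the objectives so that $L=1$ and $\mu=s^2$. Write $\bg=\bg(\bx)$ and $\by(\bx)=(E,D)^\top$. Inequality~\eqref{eq:coco} is cocoercivity, $\langle\bg,\bx\rangle\ge\|\bg\|^2$.

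Let $\phi_n(v)=f_n(v)-f_n(0)-h_n^\top v$, with average $\Phi=F-F(0)$. Define $\ell$ and $\Gamma$ by
\[
\ell(v)=\frac1N\sum_n\bigl[\phi_n(x_n)+g_n^\top(v-x_n)\bigr]=\bar g^\top v-\Gamma .
\]
Local convexity and smoothness give, for all $v\in\R^M$,
\begin{equation}\label{eq:oracle}
0\le\Phi(v)-\ell(v)\le\tfrac12\bigl(|v-\bar x|^2+D^2\bigr).
\end{equation}
Since $\Phi(v)\ge s^2|v|^2/2$, the upper inequality implies $2\Gamma\le\|\bx\|^2-2\bar z^\top v+c^2|v|^2$. Taking $v=\bar z/c^2$ yields
\begin{equation}\label{eq:gamma}
|\bar z|^2/c^2\le\|\bx\|^2-2\Gamma .
\end{equation}

We bound $\Gamma$ from below in two ways. First, the standard inequality for smooth convex functions \cite[Thm.~2.1.5]{nesterov} reads
\[
0=\phi_n(0)\ge\phi_n(x_n)-g_n^\top x_n+|g_n|^2/2 .
\]
Averaging gives $2\Gamma\ge\|\bg\|^2$, which proves~\eqref{eq:growth}.

Second, let $v_0$ minimize $\Phi-\ell$. This function is nonnegative and strongly convex, so
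\[
\Phi(v)-\ell(v)\ge s^2|v-v_0|^2/2 .
\]
At $v=0$ we get $2\Gamma\ge s^2|v_0|^2$. At $v=v_0+(\bar x-v_0)/c^2$, comparison with~\eqref{eq:oracle} gives $s|\bar x-v_0|\le cD$. Hence $s|v_0|\ge(sE-cD)_+=Y_+$. So $2\Gamma\ge Y_+^2$, and~\eqref{eq:gamma} gives~\eqref{eq:key}.
\end{proof}

The comparison system is built from
\begin{align*}
A(\eta,r)&=\diag(1,r)-\eta L\,\bu\bu^\top\\
&=\begin{bmatrix}1-\eta\mu&\eta\sqrt{\mu(L-\mu)}\\
\eta\sqrt{\mu(L-\mu)}&r-\eta(L-\mu)\end{bmatrix}.
\end{align*}
Given $d\ge0$, let $\cA(\by)=A(\eta,r)\by+(1-r)d\,\be_2$. With $a=\eta L$, the coordinates of $\cA(\by)$ are
\begin{subequations}\label{eq:coord}
\begin{align}
E'&=E-asY=(1-a)E+acX,\label{eq:E}\\
D'&=d+r(D-d)+acY,\label{eq:D}\\
X'&=X-s(1-r)(D-d)\nonumber\\
&=rX+(1-r)(cE+sd),\label{eq:X}\\
Y'&=(1-a)Y+c(1-r)(D-d).\label{eq:Y}
\end{align}
\end{subequations}
The point $(d/s)\bw$ is fixed by $\cA$ for all $\eta$ and $r$.

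\begin{lemma}[Error dynamics]\label{lem:dyn}
Let $0\le\eta L\le r\le1$ and $d\ge0$. Then $\cA(\cC_d)\subseteq\cC_d$.

Moreover, let $V$ be symmetric, with $V\one=\one$ and with its eigenvalues on $\one^\perp$ in $[\eta L-r,r]$. Let
\[
\bx'=V\bx-\eta\bg(\bx)+\bb,\quad \bar b=0,\quad\|\bb\|\le(1-r)d .
\]
If $\hy\in\cC_d$ and $\by(\bx)\sqsubseteq\hy$, then $\by(\bx')\sqsubseteq\cA(\hy)$.
\end{lemma}

\begin{proof}
Let $\by\in\cC_d$. Then $D'\ge0$ by~\eqref{eq:D}. Substituting $D=sX-cY$ in~\eqref{eq:X} and~\eqref{eq:Y} gives
\begin{align*}
sX'-d&=\bigl(1-s^2(1-r)\bigr)(sX-d)+s^2c(1-r)Y,\\
Y'&=\bigl(1-a-c^2(1-r)\bigr)Y+c(1-r)(sX-d).
\end{align*}
All coefficients are nonnegative because $a\le r\le1$. This proves the invariance.

Now let $\bz$ be as in Lemma~\ref{lem:step}, and put $E=|\bar x|$ and $X=\bw^\top\hy$. The mean and the disagreement of $\bx'$ are
\begin{align*}
\bar x'&=(1-a)\bar x+a\bar z,\\
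(\bx')^\perp&=(V-\tfrac a2I)\bx^\perp+a(\bz^\perp-\tfrac12\bx^\perp)+\bb .
\end{align*}
By~\eqref{eq:key}, $|\bar x'|\le(1-a)\hat E+acX$. In view of~\eqref{eq:E}, this is the first of the two required inequalities.

For the second, choose $D\ge\|\bx^\perp\|$ such that $\by=(E,D)^\top$ has $Z(\by)=X$. This is possible because $Z$ is continuous and unbounded in $D$. On $\one^\perp$, the matrix $V-\frac a2I$ has norm at most $r-\frac a2$. Hence $\by(\bx')\le\mm+a\bv$ componentwise, where
\begin{align*}
\mm&=(1-\tfrac a2)\by-(1-r)(D-d)\be_2\ge0,\\
\bv&=\bigl(|\bar z|-\tfrac12E,\ \|\bz^\perp-\tfrac12\bx^\perp\|\bigr)^\top .
\end{align*}
By~\eqref{eq:coco}, the reverse triangle inequality and~\eqref{eq:key},
\begin{equation}\label{eq:v}
\|\bv\|\le\|\by\|/2,\qquad v_1\le cX-E/2 .
\end{equation}
We claim that $D\ge\hat D$ and that, for $\theta\le\varphi\le\pi/2$,
\begin{equation}\label{eq:claim}
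\bp_\varphi^\top(\mm+a\bv)\le X-s(1-r)(D-d).
\end{equation}
By~\eqref{eq:X}, these two facts give $Z(\by(\bx'))\le\bw^\top\cA(\hy)$, as required.

\emph{Case 1: $\by\notin\cC$.} Then $\|\by\|=X$ and $D>sX\ge\max\{d,\hat D\}$. By~\eqref{eq:v}, the left side of~\eqref{eq:claim} is at most $X-(1-r)(D-d)\sin\varphi$. Since $\sin\varphi\ge s$, the claim follows.

\emph{Case 2: $\by\in\cC$.} Then $cE+sD=X=c\hat E+s\hat D$, so $D\ge\hat D$ and $\by\in\cC_d$. In particular, $\cA(\by)\in\cC$. Let $Y=\bu^\top\by$ and
\[
\bv^*=(X\bw-Y\bu)/2 .
\]
This is the reflection of $\by/2$ in the line through $\bw$. Thus $\bv^*=\frac12\|\by\|\bp_\psi$ for some $\psi\in[\theta,2\theta]$. Direct calculation gives $v_1^*=cX-E/2$ and $\mm+a\bv^*=\cA(\by)$.

By~\eqref{eq:v}, $\bp^\top\bv\le\bp^\top\bv^*$ holds for $\bp=\be_1$ and for $\bp=\bp_\psi$. If $\varphi\le\psi$, then $\bp_\varphi$ is a nonnegative combination of these two vectors, since $\psi<\pi$. Therefore
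\[
\bp_\varphi^\top(\mm+a\bv)\le Z(\cA(\by))=\bw^\top\cA(\by),
\]
which is~\eqref{eq:claim}.

Finally, let $\psi<\varphi\le\pi/2$. We have $\bu^\top\mm=\bu^\top\cA(\by)+aY/2\ge0$, so $\mm\in\cC$ and $\bp_\varphi^\top\mm\le\bp_\psi^\top\mm$. Also $\bp_\varphi^\top\bv\le\|\by\|/2=\bp_\psi^\top\bv^*$. The left side of~\eqref{eq:claim} is then at most $\bp_\psi^\top\cA(\by)\le\bw^\top\cA(\by)$.
\end{proof}

Let $\rho(\eta,r)$ be the larger eigenvalue of $A(\eta,r)$. Then $1-\rho$ is the smaller root of
\begin{equation}\label{eq:chi}
\chi(\xi)=\xi^2-(1-r+\eta L)\xi+(1-r)\eta\mu .
\end{equation}
For $\eta>0$ and $r\le1$, that root is at least the product of the roots divided by their sum:
\begin{equation}\label{eq:gap}
1-\rho(\eta,r)\ge\frac{(1-r)\eta\mu}{1-r+\eta L}.
\end{equation}

\begin{proposition}[Upper bound on every network]\label{prop:upper}
Let $\kappa\ge0$ and numbers $\varrho_t\le1$ satisfy $\eta_t\le\kappa(1-\varrho_t)$ and
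\[
\varrho_t\ge\max\{r_t,\ \eta_tL,\ \eta_tL-\lambda_{\min}(W^{k_t})\}.
\]
Then, for every $\bx_0$,
\begin{equation}\label{eq:new}
\|\bx_T\|\le\|\bx_0\|\prod_{t<T}\rho(\eta_t,\varrho_t)+\kappa\zeta\sqrt{L/\mu}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\by^\circ=\by(\bx_0)$ if this vector lies in $\cC$, and let $\by^\circ=\|\bx_0\|\bw$ otherwise. With $d=\kappa\zeta$, we have $\by(\bx_0)\sqsubseteq\by^\circ+(d/s)\bw\in\cC_d$. Apply Lemma~\ref{lem:dyn} repeatedly, with $V=W^{k_t}$, $r=\varrho_t$ and $\bb=-\eta_t\bh$. Writing $A_t=A(\eta_t,\varrho_t)$, we obtain
\[
\by(\bx_T)\sqsubseteq A_{T-1}\cdots A_0\,\by^\circ+(d/s)\bw .
\]
Each $A_t$ is positive semidefinite, since $\eta_tL\le\varrho_t\le1$. Its norm is therefore $\rho(\eta_t,\varrho_t)$, and~\eqref{eq:norm} completes the proof.
\end{proof}

To compare with~\eqref{eq:old}, let $\eta_t=\kappa(1-r_t)$ with $\kappa L<1$. On any network we may take $\varrho_t=r_t+\eta_tL$ and use $\kappa/(1-\kappa L)$ in place of $\kappa$ in~\eqref{eq:new}. Wherever~\eqref{eq:old} applies, its floor is then larger than ours by a factor exceeding $\sqrt{L/\mu}$. Moreover, entrywise,
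\[
0\le A(\eta_t,\varrho_t)\le\begin{bmatrix}1-\eta_t\mu&\eta_tL\\ \eta_tL&r_t+\eta_tL\end{bmatrix}.
\]
The larger eigenvalue on the right is $1-(1-r_t)\xi_1$ by its definition in~\cite{ren}. By Perron--Frobenius, our factor is strictly smaller whenever $\eta_t>0$. The admissible range is also wider. At $\kappa=1/(2L)$, inequality~\eqref{eq:gap} gives $1-\rho\ge(1-r_t)\mu/(4L)$, whereas $\xi_1<\mu^2/L^2$.

We turn to the main result. Fix $W$, $\mu$, $L$, $\zeta$, a schedule and $E_0>0$. Let $\cE_T$ be the supremum of $\|\bx_T\|$ over all dimensions $M$, all objectives satisfying Assumption~\ref{ass:fun}, and all common starting points within distance $E_0$ of $x^\star$. Define
\begin{equation}\label{eq:rec}
\hy_0=E_0\be_1,\qquad\hy_{t+1}=A(\eta_t,r_t)\hy_t+\eta_t\zeta\,\be_2 .
\end{equation}

\begin{proposition}[Exact worst-case error]\label{prop:exact}
Under Assumption~\ref{ass:sym}, every schedule has $\cE_T\ge\|\hy_T\|$. Furthermore,
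\[
\cE_T=\|\hy_T\|
\]
provided that, for all $t<T$,
\begin{equation}\label{eq:cond}
\eta_tL\le r_t\quad\text{and}\quad\eta_t\zeta\le(1-r_t)\,s\,\bw^\top\hy_t .
\end{equation}
The second condition follows from the first in both of these cases:
\begin{enumerate}
\item $\zeta=0$, with arbitrary $k_t\ge0$;
\item $\eta_t=\kappa_t(1-r_t)$ with arbitrary $k_t$, where $\kappa_t\ge0$ is nonincreasing and $\kappa_0\zeta\le scE_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume~\eqref{eq:cond}. Put $d_t=\eta_t\zeta/(1-r_t)$ if $r_t<1$, and $d_t=0$ otherwise. By induction, Lemma~\ref{lem:dyn} with $r=r_t$ and $d=d_t$ gives $\hy_t\in\cC$ and $\by(\bx_t)\sqsubseteq\hy_t$. So $\cE_T\le\|\hy_T\|$ by~\eqref{eq:norm}. In the two listed cases, use $d_t=0$ and $d_t=\kappa_t\zeta$, respectively. Then $\hy_0\in\cC_{d_0}$, and invariance gives $\hy_{t+1}\in\cC_{d_t}\subseteq\cC_{d_{t+1}}$. This implies the second condition in~\eqref{eq:cond}.

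For the lower bound, take an $N\times P$ matrix whose columns are an orthonormal basis of the eigenspace of $\nu$. Let $q_n\in\R^P$ be its $n$th row multiplied by $\sqrt{N/P}$. The constant diagonal gives $|q_n|=1$, and
\[
\sum_nq_n=0,\quad\frac1N\sum_nq_nq_n^\top=\frac IP,\quad\sum_jW_{nj}q_j=\nu q_n .
\]
Define isometries $J_n:\R^2\to\R^{1+P}$ by $J_n\by=(y_1,y_2q_n)$, and let
\[
f_n(v)=\tfrac L2\bigl(|v|^2-(v^\top J_n\bw)^2\bigr)-\zeta\,v^\top J_n\be_2 .
\]
Each $f_n$ is convex and $L$-smooth. The Hessian of $F$ is $L\diag(s^2,(1-s^2/P)I)$, which is at least $\mu I$ because $s^2\le P/(P+1)$. Also $x^\star=0$ and $\|\bh\|=\zeta$. Finally,
\[
\nabla f_n(J_n\by)=J_n(L\bu\bu^\top\by-\zeta\be_2).
\]
Starting from the common point $J_n\hy_0=(E_0,0)$, agent $n$ therefore holds $J_n\hy_t$ at every time $t$. Hence $\|\bx_T\|=\|\hy_T\|$.
\end{proof}

The second condition in~\eqref{eq:cond} says that the floor belonging to the current parameters does not exceed the current error, measured by $\bw^\top\hy_t$. The upper bound used only that $W$ is positive semidefinite. Thus $\|\hy_T\|$ is also the exact worst case over all positive semidefinite $W$ with a given $\nu$, for every $\mu<L$.

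\begin{remark}[Diffusion]
Consider the NEAR-DGD update $\bx_{t+1}=W^{k_t}(\bx_t-\eta_t\nabla f(\bx_t))$ of~\cite{berahas}, with $k_t\ge1$ and $\eta_tL\le1$. Suppose that $d_t=r_t\eta_t\zeta/(1-r_t)$ is nonincreasing and $d_0\le scE_0$. Apply Lemma~\ref{lem:dyn} first with $(V,\eta,r,\bb)=(I,\eta_t,1,0)$ and then with $(W^{k_t},0,r_t,-\eta_tW^{k_t}\bh)$. This gives $\|\bx_T\|\le\|\hy_T\|$ on every network, where now
\[
\hy_{t+1}=\diag(1,r_t)\bigl[A(\eta_t,1)\hy_t+\eta_t\zeta\be_2\bigr].
\]
Under Assumption~\ref{ass:sym}, the same quadratic problem attains equality.
\end{remark}

For the contraction factor, the restriction $\eta_tL\le r_t$ can be removed altogether.

\begin{proposition}[Exact contraction factor]\label{prop:rate}
Let $\zeta=0$, $k_t\ge1$ and $\eta_t>0$. On every network,
\[
\|\bx_{t+1}\|\le\max\{\rho(\eta_t,r_t),\ \eta_tL-\lambda_{\min}(W^{k_t})\}\,\|\bx_t\|.
\]
Under Assumption~\ref{ass:sym}, this factor is attained.
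\end{proposition}

\begin{proof}
Scale to $L=1$, drop the index $t$, and put $V=W^k$. Let $\bz=\bx-\bg$ and $\by=\by(\bx)=(E,D)^\top$. We can write~\eqref{eq:chi} as
\[
\chi(\xi)=(1-r-\xi)(\eta-\xi)-(1-r)\eta c^2 .
\]
It is positive at $0$ and negative at $1-r$ and at $\eta$. Hence $\alpha=(1-\rho)/\eta\in(0,1)$ and $\beta=(\rho-r)/\eta>0$. The equation $\chi(1-\rho)=0$ becomes $\beta(1-\alpha)=c^2(\alpha+\beta)$, which implies
\begin{equation}\label{eq:ab}
1+\frac{\beta}{c^2}=\frac{1+\beta}{1-\alpha},\qquad\frac{c^2}{1-\alpha}+\frac{s^2}{1+\beta}=1 .
\end{equation}

\emph{Case 1: $\beta\le1$.} Inequalities~\eqref{eq:coco} and~\eqref{eq:growth} read $\langle\bz,\bx\rangle\ge\|\bz\|^2$ and $2\langle\bz,\bx\rangle\ge\|\bz\|^2+|\bar z|^2/c^2$. Add them with weights $1-\beta$ and $\beta$. By~\eqref{eq:ab}, the result is $\langle\bz,\bx\rangle\ge\langle\bz,\Lambda^{-1}\bz\rangle$, where $\Lambda$ multiplies the mean by $1-\alpha$ and the disagreement by $1+\beta$.

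As in the mean Hessian theorem of~\cite{larsson}, we now represent the step by a symmetric operator. Let $H=\bz\langle\bz,\cdot\rangle/\langle\bz,\bx\rangle$, with $H=0$ if $\bz=0$. Then $H\bx=\bz$, and $0\preceq H\preceq\Lambda$ by Cauchy--Schwarz. The next iterate is $(V-\eta I+\eta H)\bx$. The spectrum of this operator lies in $[\lambda_{\min}(V)-\eta,\rho]$, which gives the bound.

\emph{Case 2: $\beta>1$.} Here $\eta<\rho$. By~\eqref{eq:ab}, $\frac{\cos^2\varphi}{1-\alpha}+\frac{\sin^2\varphi}{1+\beta}\le1$ for $\theta\le\varphi\le\pi/2$. So~\eqref{eq:key} and Cauchy--Schwarz give
\[
|\bar z|^2/c^2\le Z(\by)^2\le(1-\alpha)E^2+(1+\beta)D^2 .
\]
Add $\beta-1$ times this inequality to~\eqref{eq:growth}, and substitute $\bar z=(1-\alpha)\bar x+\epsilon$. Using~\eqref{eq:ab}, we get
\begin{align*}
\|\bg^\perp\|^2&\le\beta^2D^2-2\beta\,\bar x^\top\epsilon-\tfrac{1+\beta}{1-\alpha}|\epsilon|^2\\
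&\le\beta\bigl(\beta D^2-2\bar x^\top\epsilon-|\epsilon|^2\bigr).
\end{align*}
Since $\rho=r+\eta\beta$, Cauchy--Schwarz bounds the squared disagreement of the next iterate by
\begin{align*}
(rD+\eta\|\bg^\perp\|)^2&\le\rho\bigl(rD^2+\eta\|\bg^\perp\|^2/\beta\bigr)\\
&\le\rho^2D^2-2\rho\eta\,\bar x^\top\epsilon-\rho\eta|\epsilon|^2 .
\end{align*}
The mean of the next iterate is $\rho\bar x+\eta\epsilon$. Its total squared norm is thus at most $\rho^2\|\bx\|^2-\eta(\rho-\eta)|\epsilon|^2\le\rho^2\|\bx\|^2$.

The problem in Proposition~\ref{prop:exact} attains $\rho$ at $x_n=J_n\by$, where $\by$ is the corresponding eigenvector of $A$. When the other term is larger, it is attained by $f_n(v)=L|v|^2/2$ at an eigenvector for $\lambda_{\min}(V)$.
\end{proof}

\section{Optimizing the number of consensus rounds}

We first fix $T$ and $K=\sum_tk_t$, and use the rule $\eta_t=\kappa(1-r_t)$. An allocation is \emph{equal} if its entries differ by at most one. The exchange argument below, and the observation that this rule makes the comparison matrices commute, come from~\cite{ren}. Here they are applied to the true worst-case error.

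\begin{proposition}[Minimax optimality of equal allocation]\label{prop:equal}
Let Assumption~\ref{ass:sym} hold. Suppose that $\kappa\zeta\le(1-\kappa L)scE_0$ and that an equal allocation satisfies $\eta_tL\le r_t$ for all $t$. Then it minimizes $\cE_T$ over all allocations with $\sum_tk_t=K$.
\end{proposition}

\begin{proof}
The first hypothesis implies $\kappa L\le1$. Put $d=\kappa\zeta$ and $B=\diag(0,1)+\kappa L\bu\bu^\top$. Then $A(\eta_t,r_t)=I-B+r_tB$, and
\[
\hy_T=\tfrac ds\bw+\prod_{t<T}(I-B+r_tB)\,\bigl(\hy_0-\tfrac ds\bw\bigr).
\]
Suppose $k_i\ge k_j+2$, and move one round from iteration $i$ to iteration $j$. This preserves $r_ir_j$ and lowers $r_i+r_j$. It therefore subtracts from $\hy_T$ a positive multiple of $\Pi B\bv$, where $\Pi$ is the product of the other factors and
\[
\bv=(I-B)\bigl(\hy_0-\tfrac ds\bw\bigr)=\bigl(E_0-\tfrac{cd}s\bigr)\be_1-\kappa LsE_0\bu .
\]
We have
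\begin{align*}
\be_1^\top B\bv&=\kappa Ls\bigl(s(1-\kappa L)E_0-cd\bigr)\ge0,\\
\bw^\top B\bv&=\kappa Ls^2cE_0\ge0 .
\end{align*}
By~\eqref{eq:E} and~\eqref{eq:X}, each factor of $\Pi$ is a nonnegative matrix in the coordinates $(E,X)$. So the move increases neither $\be_1^\top\hy_T$ nor $\bw^\top\hy_T$.

Finitely many moves lead from any allocation to an equal one, and all equal allocations give the same vector $\hy_T^{\rm eq}$. By Proposition~\ref{prop:exact} and its proof, $\hy_T^{\rm eq}\in\cC$ and $\cE_T^{\rm eq}=\|\hy_T^{\rm eq}\|$. Hence $\hy_T^{\rm eq}\sqsubseteq\hy_T$, and $\cE_T^{\rm eq}\le\|\hy_T\|\le\cE_T$.
\end{proof}

\begin{remark}[The threshold is sharp]
Fix $\kappa L>1$, and let $\zeta=0$, $T=2$ and $\nu\to1$. Proposition~\ref{prop:exact} eventually applies to both allocations $(1,3)$ and $(2,2)$. Their vectors $\hy_2$ tend to $\hy_0$ and differ by $\nu(1-\nu)^2B(I-B)\hy_0$. The value of $\cE_2^2$ for $(1,3)$ minus that for $(2,2)$ is therefore
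\[
\nu(1-\nu)^2\bigl(2\kappa\mu(1-\kappa L)E_0^2+o(1)\bigr)<0 .
\]
So the unequal allocation is strictly better.
\end{remark}

Next we optimize the horizon, the rounds and the stepsizes together. Let
\[
C_\star=\min_{k\ge1}\frac{c_{\rm comp}+kc_{\rm comm}}{1-\nu^k},
\]
with minimizer $k_\star$.

\begin{proposition}[Joint design]\label{prop:budget}
Let Assumption~\ref{ass:sym} hold and let $\zeta>0$. Consider all schedules of cost at most $R$ with $\eta_t=\kappa_t(1-r_t)\le1/L$ and $\kappa_t\ge0$. As $R\to\infty$, the infimum of $\cE_T$ is asymptotic to
\begin{align}
&\sqrt{L/\mu}\;\frac{C_\star\zeta\ln R}{\mu R}&&\text{for constant }\kappa_t,\label{eq:const}\\
&4\sqrt{L/\mu-1}\;\frac{C_\star\zeta}{\mu R}&&\text{for nonincreasing }\kappa_t.\label{eq:mono}
\end{align}
Both values are achieved asymptotically with $k_t\equiv k_\star$.
\end{proposition}

\begin{proof}
Every feasible schedule has $\tau:=\sum_t(1-r_t)\le R/C_\star$. Put $\sigma=4c\zeta/(s\mu)$, so that~\eqref{eq:mono} equals $\sigma C_\star/R$.

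\emph{Upper bounds.} Take $k_t=k_\star$, $r=\nu^{k_\star}$ and the largest affordable $T$. Then $\tau=T(1-r)\ge R/C_\star-1$.

For~\eqref{eq:const}, choose $\kappa=C_\star\ln R/(\mu R)$. For large $R$, Proposition~\ref{prop:upper} applies with $\varrho_t=r$. Its floor equals~\eqref{eq:const}. By~\eqref{eq:gap}, its transient term is at most $E_0e^{-\tau\kappa\mu/(1+\kappa L)}=O(1/R)$.

For~\eqref{eq:mono}, choose $\eta_t=2/(\mu j)$ with $j=t+t_0$. Fix $t_0\ge2$ so large that Proposition~\ref{prop:exact} applies. Then $\hy_t\in\cC$, and~\eqref{eq:coord} gives $\hat E_t\le E_0$ and
\begin{gather*}
\hat D_{t+1}\le r\hat D_t+\eta_t(\zeta+L\hat E_t),\\
j(j-1)\hat E_{t+1}=(j-1)(j-2)\hat E_t+2(j-1)\tfrac cs\hat D_t .
\end{gather*}
The first relation gives $\hat D_t=O(1/t)$. Summing the second gives $\limsup t\hat E_t\le2\frac cs\limsup t\hat D_t$, so $\hat E_t\to0$. The first relation now yields $\limsup t\hat D_t\le2\zeta/(\mu(1-r))$. Hence $\limsup t\hat E_t\le\sigma/(1-r)$. Finally, set the last $\lceil\sqrt T\rceil$ stepsizes to zero. These iterations leave $\hat E_t$ unchanged and make $\hat D_T=o(1/T)$. So $\cE_T\le(1+o(1))\sigma C_\star/R$.

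\emph{Lower bounds.} We use $\cE_T\ge\|\hy_T\|$ and two consequences of~\eqref{eq:coord}, both valid whenever $a\le1$:
\begin{enumerate}
\item[(i)] $E'$ and $X'$ are nondecreasing in $E$, $X$ and $d$;
\item[(ii)] the set $\{Y\ge0,\ D\ge d\}$ is invariant under $\cA$.
\end{enumerate}
Let $0\le d^\circ\le scE_0$. Run the recursion from $(d^\circ/s)\bw$ with $d_t=\min\{\kappa_t\zeta,d^\circ\}$, and mark its coordinates with tildes. By~(i), $\cE_T\ge\max\{\tilde E_T,\tilde X_T\}$.

For constant $\kappa$, take $d^\circ=\min\{\kappa\zeta,scE_0\}$. The modified recursion is stationary, so $\cE_T\ge\min\{\kappa\zeta/s,cE_0\}$. Next, drop the forcing term from~\eqref{eq:rec}, which by~(i) can only lower $\hat E_T$. By~(ii), $D$ then stays nonnegative. So~\eqref{eq:E} gives $\cE_T\ge E_0\prod_t(1-\eta_t\mu)$.

Suppose that, for some fixed $\gamma<1$ and arbitrarily large $R$, a schedule has $\cE_T$ at most $\gamma$ times~\eqref{eq:const}. The first bound forces $\kappa\mu\le\gamma C_\star\ln R/R$. The second then gives
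\[
\cE_T\ge E_0e^{-\tau\kappa\mu/(1-\kappa\mu)}\ge E_0R^{-\gamma-o(1)},
\]
a contradiction.

For nonincreasing $\kappa_t$, fix $\varepsilon\in(0,1)$ and take $d^\circ>0$ so small that $cd^\circ/s\le\varepsilon\sigma$. By~(ii), $\tilde Y_t\ge0$ and $\tilde D_t\ge d_t$ for all $t$. Hence $\tilde E_t\le cd^\circ/s$, and
\begin{align*}
\tilde E_t-\tilde E_{t+1}&\le(1-r_t)\kappa_t\mu\bigl(\tilde E_t-cd_t/s\bigr)\\
&\le(1-r_t)\tilde E_t^2/\sigma .
\end{align*}
If $d_t=\kappa_t\zeta$, the last step follows by maximizing over $\kappa_t$. If $d_t=d^\circ$, the middle expression is nonpositive. It follows that $\tilde E_{t+1}\ge(1-\varepsilon)\tilde E_t>0$ and
\[
\frac1{\tilde E_{t+1}}-\frac1{\tilde E_t}\le\frac{1-r_t}{(1-\varepsilon)\sigma}.
\]
Summing gives $1/\cE_T\le s/(cd^\circ)+R/((1-\varepsilon)\sigma C_\star)$. Let $R\to\infty$ and then $\varepsilon\to0$.
\end{proof}

The optimal $k_\star$ depends only on the network and the cost ratio. Proposition~\ref{prop:budget} concerns the stepsize rule of~\cite{ren} and its nonincreasing extension. It does not cover schedules that alternate pure gradient and pure consensus iterations. These include NEAR-DGD$^+$, which is known to converge faster~\cite{berahas,choi}.

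\section{Numerical Examples}

We evaluate the closed-form bounds for $L=1$, $\mu=0.01$, $k_t=1$ and a positive semidefinite $W$ with $\nu=0.9$, under the rule $\eta_t=\kappa(1-\nu)$. Bound~\eqref{eq:old} requires $\kappa<1/101$, while~\eqref{eq:new} holds with $\varrho_t=\nu$ up to $\kappa=9$. In the table, the decay is one minus the contraction factor.

\begin{center}
\begin{tabular}{cccc}
\hline
Bound&$\kappa$&Decay&Floor\\
\hline
\eqref{eq:old}&$0.005$&$2.49\cdot10^{-6}$&$1.01\,\zeta$\\
\eqref{eq:new}&$0.005$&$4.98\cdot10^{-6}$&$0.05\,\zeta$\\
\eqref{eq:new}&$0.1$&$9.10\cdot10^{-5}$&$1.00\,\zeta$\\
\hline
\end{tabular}
\end{center}

At the same stepsize, the floor is about $20$ times lower. At essentially the same floor, the decay is over $36$ times faster. With the costs $c_{\rm comp}=100$ and $c_{\rm comm}=1$ used in~\cite{ren}, we find $k_\star=25$ and $C_\star\approx134.7$, compared with a ratio of $1010$ for $k=1$.

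\section{Conclusion and Future Work}

Under Assumption~\ref{ass:sym} and condition~\eqref{eq:cond}, the worst-case error of mcDGD is given exactly by the recursion~\eqref{eq:rec}, and a single quadratic problem attains it at all times. This allowed us to optimize consensus rounds, stepsizes and horizon against the error itself. On other networks, such as stars, our results are upper bounds and need not be attained. The exact finite-time error when~\eqref{eq:cond} fails remains open. This includes repeated local steps on heterogeneous objectives.

\end{document}
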